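# THE OPTIMAL ORDER OF WEAK SHARP MINIMA ON RIEMANNIAN MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Euclidean space, every closed convex set is the set of weak sharp minima of a finite convex function. We determine how curvature destroys this property. To a closed locally convex subset $S$ of a Riemannian manifold we attach an index $I(S)$, built from its normal cones and the curvature tensor along it. If $S$ is the set of weak sharp minima of order $p$ of a convex function that is finite near $S$, then $I(S)\le 1-1/p$. Conversely, if $S$ is compact, a neighborhood of $S$ carries a strongly convex function, and $I(S)<1-1/p$, then some convex function near $S$ is comparable to the $p$th power of the distance to $S$. No smoothness of $S$ is assumed. The case of equality is left open. Applications include a sharp Bonnet–Myers theorem for solution sets, a characterization of nonpositive curvature, and the critical exponent in Kendall's convex geometry of spherical caps.

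**Key words.** Weak sharp minima, Error bounds, Riemannian manifolds, Convexity, Sectional curvature, Lyapunov exponents

**AMS subject classifications.** Primary 49J52; Secondary 53C20, 90C31

## 1. Introduction

The solution set $S$ of a minimization problem is a set of *weak sharp minima of order* $p\ge1$ if

$$f(x)\ge\min f+\alpha\, d_S(x)^p \tag{1.1}$$

near $S$, where $\alpha>0$ and $d_S$ is the distance to $S$. The case $p=1$ was studied by Burke and Ferris [3]; for higher orders see [16]. This inequality governs the sensitivity of solutions and the speed of algorithms, and smaller orders give stronger conclusions.

Li, Mordukhovich, Wang, and Yao [12] brought the case $p=1$ to Riemannian manifolds and characterized it by subdifferentials and normal cones. Later work treats finite termination [2], nonconvex costs [9], and linear convergence of bundle methods [4]. All these results start from a given cost function. A central obstacle identified in [12] is that $d_S$ need not be convex when $S$ is, and several characterizations there are confined to Hadamard manifolds for that reason. This raises a prior question, which is trivial in linear spaces. *Given $S$, for which $p$ does any finite convex function with solution set $S$ satisfy* (1.1)?

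Partial answers come from stochastic differential geometry. Kendall [10] constructed, on the product of a small spherical cap with itself, a convex function comparable to some power of the distance between the two points; see also Picard [14]. This property is called *$p$-convex geometry*. Arnaudon and Li [1, Lemma 2.3] derived from it convex functions with prescribed compact convex zero sets. In the other direction, Lytchak and Petrunin [13] found restrictions on the curvature along geodesics in the boundary of a convex set. These works do not identify the best order. A complex-analytic relative of our question is the Steinness index of a smooth pseudoconvex domain, which Yum [17] characterized by a differential inequality on the boundary.

Let $p(S)$ be the infimum of the possible orders. We define a *curvature index* $I(S)$, a supremum of ratios of average curvature to energy. Our main result is

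$$p(S)=\frac1{1-I(S)}\quad\text{if } I(S)<1,\qquad p(S)=\infty\quad\text{otherwise}. \tag{1.2}$$

It holds for every compact locally convex set near which there is a strongly convex function. The set may have any codimension and arbitrary singularities. The lower bound on $p(S)$ requires neither compactness nor the strongly convex function. The formula has the following consequences.

- If the sectional curvature is at least $\kappa>0$ and a finite convex function satisfies (1.1), then every geodesic in the boundary of $S$ has length at most $\pi\sqrt{(1-1/p)/\kappa}$. This bound is sharp. In particular, order one is impossible for a connected solution set with empty interior and more than one point.
- Every compact locally convex set admits order one if and only if the curvature is nonpositive.
- On a surface, under the hypotheses of (1.2), $I(S)$ is given by Sturm–Liouville quotients along the geodesics in $\partial S$.
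- The critical exponent for the $p$-convex geometry of a cap of radius $r<\pi/2$ in a unit sphere of dimension at least two is $\pi^2/(\pi^2-4r^2)$.

The method adapts the classical partial Legendre transform. A localized Fenchel conjugate turns convexity into a linear differential inequality on the tangent bundle, up to a quadratic error. Strict solutions of the linear inequality give back convex functions. When there is no strict solution, a duality argument modeled on Donsker and Varadhan [5] yields a stationary diffusion on the unit normals of $S$. Since (1.1) is one-sided, $f$ may grow at very different rates in different directions, and the error need not be small relative to the conjugate. We absorb it into a drift and use the stability of Lyapunov exponents under exponentially small perturbations, an idea familiar from [15].

Section 2 collects definitions and quoted results. Section 3 introduces the index and the conjugate. Sections 4 and 5 prove the two halves of (1.2). Section 6 contains applications, and Section 7 discusses what remains open.

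## 2. Preliminaries

Throughout, $M$ is a smooth connected $n$-dimensional Riemannian manifold without boundary, not necessarily complete. Put $R_u\xi:=R(\xi,u)u$, with the sign for which $\langle R_u\xi,\xi\rangle$ is the sectional curvature when $u,\xi$ are orthonormal. A real-valued function on an open set is *convex* if it is convex along every geodesic in that set. It is *strongly convex* if it is smooth with positive definite Hessian.

The set $S$ is always closed, nonempty, different from $M$, and *locally convex* in the sense of [12]: its intersection with a small ball about any of its points is strongly convex. Its topological boundary is $\partial S$, so $\partial S=S$ when $S$ has empty interior. The normal cone

$$N_S(x):=\{\xi\in T_xM\mid \langle\xi,\exp_x^{-1}z\rangle\le0\ \text{ for all } z\in S\text{ near }x\}$$

has closed graph and is nontrivial exactly when $x\in\partial S$.

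**DEFINITION 2.1. (Admissible orders.)** A *convex defining function* for $S$ is a convex function $f$ on an open neighborhood of $S$ that vanishes on $S$ and is positive elsewhere. It *has order* $p\ge1$ if each point of $S$ has a neighborhood on which $f\ge\alpha d_S^p$ for some $\alpha>0$. We then say that $S$ *admits order* $p$. The infimum of these orders is $p(S)$, with $\inf\emptyset=\infty$.

For $p=1$ this is the notion of local weak sharp minima of [12] for an unconstrained problem. Finiteness of $f$ matters, since the indicator function $\delta_S$ would satisfy every growth condition.

We use four known results.

**PROPOSITION 2.2. (Almost convex smoothing [6].)** *A convex function $f$ is locally Lipschitz. On each compact subset of its domain, it is a uniform limit of smooth functions $f_j$ with $\operatorname{Hess}f_j\ge-\varepsilon_j$, where $\varepsilon_j\downarrow0$.*

**PROPOSITION 2.3. (Normal cones along geodesics [13, Lemma 2.1].)** *Let $\gamma$ be a geodesic in $S$ defined on an open interval. The cones $N_S(\gamma(t))$ are parallel along $\gamma$ and invariant under $\exp(sR_{\gamma'(t)})$ for $s\ge0$.*

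The cited lemma says that the tangent cones are parallel and that the vector field $v\mapsto R_{\gamma'}v$ points into them. They are therefore invariant under its flow. The statement above follows by polarity, because $R_{\gamma'}$ is symmetric.

**PROPOSITION 2.4. (Stationary diffusions [11, Theorem 2.2].)** *Let $\mathbb L_{v,b}$, for $(v,b)\in\mathbb S^{n-1}\times\mathbb R$, be second-order differential operators on a manifold $P$, with nonnegative principal parts and no zero-order terms. Suppose their coefficients are jointly continuous and affine in $b$. Let $\nu=\nu_0(dz)\,\nu_z(dv,db)$ be a probability measure such that $\nu_0$ has compact support, $\int|b|\,d\nu<\infty$, and $\int\mathbb L_{v,b}\varphi\,d\nu=0$ for all smooth $\varphi$. Then there is a stationary càdlàg process $z_t$ with marginal law $\nu_0$ such that*

$$\varphi(z_t)-\int_0^t\!\!\int\mathbb L_{v,b}\varphi(z_s)\,\nu_{z_s}(dv,db)\,ds$$

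*is a martingale for every smooth $\varphi$.*

**PROPOSITION 2.5. (Oseledets' theorem, in the form of [8].)** *Let $R_t$ be a bounded measurable stationary process of matrices, and let $\Theta_t'=R_t\Theta_t$ with $\Theta_0=\mathrm{Id}$. Almost surely there is a symmetric matrix $\Lambda$ such that*

$$\|\Theta_te^{-t\Lambda}\|+\|e^{t\Lambda}\Theta_t^{-1}\|=e^{o(t)}\quad\text{as }t\to\infty. \tag{2.1}$$

## 3. The curvature index and auxiliary results

Given $\xi,u\in T_xM$, define the *test curve*

$$x(t):=\exp_x(tu),\qquad \xi(t):=P_t\big(\xi+\tfrac12t^2R_u\xi\big), \tag{3.1}$$

where $P_t$ is parallel transport along $x(\cdot)$. For a function $G$ on $TM$, let $X_uG$ and $L_uG$ be the first and second derivatives of $G(x(t),\xi(t))$ at $t=0$. Thus $L_uG$ is the second derivative along parallel transport plus $\langle R_u\xi,\nabla_\xi G\rangle$, where $\nabla_\xi$ is the gradient in the fiber. We have

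$$X_u|\xi|=0,\qquad L_u|\xi|^q=q|\xi|^{q-2}\langle R_u\xi,\xi\rangle,$$

and $L_u\vartheta=\operatorname{Hess}\vartheta(u,u)$ for functions $\vartheta$ on $M$.

Functions on the unit tangent bundle $T^1M$ are extended to nonzero vectors by homogeneity of degree zero. Let $\mathcal H_q$ be the set of functions $G=|\xi|^qe^\varphi$ with $\varphi\in C^\infty(T^1M)$. For $Z\subset S$ put

$$\mathcal N(Z):=\{(x,\xi)\in T^1M\mid x\in Z,\ \xi\in N_S(x)\},$$

$$\mathcal A(Z):=\{(x,\xi,u)\mid (x,\xi)\in\mathcal N(Z),\ u\in T_xM,\ |u|=1\}.$$

These sets are compact when $Z$ is.

**DEFINITION 3.1. (Balanced pairs and the curvature index.)** A *balanced pair* consists of a compactly supported probability measure $\mu$ on $\mathcal A(S)$ and a function $b\in L^2(\mu)$ such that

$$\int(L_u\varphi+2b\,X_u\varphi)\,d\mu=0\quad\text{for all }\varphi\in C^\infty(T^1M). \tag{3.2}$$

Its *curvature* and *energy* are

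$$\chi:=\int\langle R_u\xi,\xi\rangle\,d\mu,\qquad h:=\int b^2\,d\mu .$$

The *curvature index* of $S$ is

$$I(S):=\inf\{a\ge0\mid \chi\le ah\ \text{ for every balanced pair}\}\in[0,\infty].$$

For a model case, let $\gamma$ be a unit-speed geodesic segment in $\partial S$. Suppose it has a parallel unit normal $\xi(t)\in N_S(\gamma(t))$ with $R_{\gamma'}\xi=K\xi$. Let $\psi$ be smooth, positive inside the segment and zero at its ends, with $\int\psi^2=1$. The measure $\psi^2dt$ on the curve $(\gamma,\xi,\gamma')$ and the function $b=\psi'/\psi$ form a balanced pair, with

$$\chi=\int K\psi^2,\qquad h=\int\psi'^2 .$$

General pairs also allow motion in $\partial S$ that follows no single geodesic.

**LEMMA 3.2. (An alternative.)** *For every balanced pair and every $G\in\mathcal H_q$,*

$$\int\frac{L_uG}{G}\,d\mu\ge q\chi-h. \tag{3.3}$$

*Moreover, for compact $Z\subset S$, $q>0$, and $\lambda\in\mathbb R$, exactly one of the following holds:*

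(a) *some $G\in\mathcal H_q$ satisfies $L_uG<\lambda G$ on $\mathcal A(Z)$;*

(b) *some balanced pair supported in $\mathcal A(Z)$ satisfies $q\chi-h\ge\lambda$.*

*Proof.* For $G=|\xi|^qe^\varphi$ and $|\xi|=1$ we have

$$L_uG/G=L_u\varphi+(X_u\varphi)^2+q\langle R_u\xi,\xi\rangle .$$

Now (3.2) and $y^2-2by\ge-b^2$ give (3.3). Hence (a) and (b) exclude each other.

Suppose (a) fails. Consider the continuous functions on $\mathcal A(Z)$ that majorize $L_uG/G-\lambda$ for some $G$. They form a convex set, because the expression above is convex in $\varphi$. This set misses the open cone of negative functions. Separation gives a probability measure $\mu$ such that

$$\int\big(L_u\varphi+(X_u\varphi)^2\big)\,d\mu+q\chi-\lambda\ge0\quad\text{for all }\varphi .$$

Replacing $\varphi$ by its real multiples, we obtain $q\chi-\lambda\ge0$ and

$$\Big|\int L_u\varphi\,d\mu\Big|\le2\sqrt{q\chi-\lambda}\;\|X_u\varphi\|_{L^2(\mu)} .$$

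The Riesz theorem provides $b$ satisfying (3.2) with $h\le q\chi-\lambda$. $\square$

Fix a compact set $Z\subset S$. Choose $\rho>0$ and a compact neighborhood $W$ of $Z$ with the following property: closed balls of radius at most $2\rho$ centered in $W$ are compact, normal, and strongly convex, and meet $S$ in strongly convex or empty sets. Write $w=w(x,z):=\exp_x^{-1}z$. Primes on vector fields denote covariant derivatives.

**LEMMA 3.3. (Second variation of a localized pairing.)** *For all sufficiently small $\rho$ there are constants $A\ge2/\rho$ and $C_0,C_1>0$ with the following property. Put*

$$c(x,\xi,z):=\langle\xi,w\rangle-A|\xi|\,|w|^2 .$$

*Let $(x(t),\xi(t))$ be a test curve with $x\in W$, $\xi\ne0$, and arbitrary $u$. Let $z(t)$ be a possibly constant geodesic with $d(x,z(0))\le\rho$. Then, at $t=0$, we have $|z'|\le C_0(|u|+|w'|)$ and*

$$\frac{d^2}{dt^2}\,c\big(x(t),\xi(t),z(t)\big)\le C_1|\xi||u|^2|w|^2-\frac A2|\xi||w'|^2 . \tag{3.4}$$

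*Proof.* The pair $(x,w)$ gives coordinates near the diagonal of $M\times M$, and $(u,w')$ gives linear coordinates on its tangent spaces. This proves the bound on $z'$. The geodesic equation takes the form

$$w''=Q_1(u,u)+Q_2(u,w')+Q_3(w',w'),$$

where the bilinear maps $Q_i$ depend smoothly on $(x,w)$. The field $w=0$ is a solution, and the linearization at this solution is the Jacobi equation $J''=-R_uJ$. Therefore

$$Q_1(u,u)=-R_uw+O(|u|^2|w|^2),\qquad Q_2=O(|w|).$$

After enlarging $C_0$, we obtain

$$|w''+R_uw|\le C_0\big(|u|^2|w|^2+|w'|^2\big).$$

Decrease $\rho$ so that $C_0\rho\le1/2$. At $t=0$ we have $\xi'=0$ and $\xi''=R_u\xi$. Using the symmetry of $R_u$, we get

$$\langle\xi,w\rangle''=\langle\xi,w''+R_uw\rangle,\qquad (|w|^2)''\ge|w'|^2-C|u|^2|w|^2 .$$

Also $|\xi|'=0$ and $|\xi|''=O(|u|^2|\xi|)$. Thus (3.4) holds with $A:=\max\{2C_0,2/\rho\}$. $\square$

Taking $u=0$ shows that $c$ is strongly concave in $z$. Let $g$ be either $\delta_S$ or a convex defining function whose domain contains the balls above. Define its *localized conjugate* by

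$$g^c(x,\xi):=\max\{c(x,\xi,z)-g(z)\mid d(x,z)\le\rho\},$$

and put $\sigma:=\delta_S^c$. For $\xi\ne0$ and $x$ near $Z$, the maximizer is unique. We denote the corresponding vector by $w(x,\xi)$.

**LEMMA 3.4. (Properties of localized conjugates.)** *Let $\xi\neq0$.*

(i) *If $x\in Z$, then $A|w(x,\xi)|\le1/2$ and $A|\xi||w(x,\xi)|^2\le g^c(x,\xi)$.*

(ii) *Let $Z=S$ be compact and $g=\delta_S$. For $x$ sufficiently near $S$, the map $w$ is continuous, $\sigma$ is $C^1$, and*

$$\sigma\ge-2|\xi|d_S(x),\qquad |w|\le4|\nabla_\xi\sigma| .$$

*Furthermore, $w=0$ if and only if $x\in S$ and $\xi\in N_S(x)$. At such points $\sigma=0$ and $X_u\sigma=-\langle\xi,u\rangle$.*

*Proof.* (i) Put $a:=A|\xi||w|^2$ and $k(s):=s\langle\xi,w\rangle-g(\exp_xsw)$. The function $k$ is concave with $k(0)=0$. Maximality gives, for $0\le s<1$,

$$k(1)-a\ge k(s)-as^2\ge sk(1)-as^2 .$$

Dividing by $1-s$ and letting $s\uparrow1$ yields $k(1)\ge2a$. Both claims follow, since $k(1)\le|\xi||w|$ and $g^c=k(1)-a$.

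(ii) Testing with a nearest point of $S$ gives the lower bound on $\sigma$ when $Ad_S(x)\le1$. On the sphere $|w|=\rho$ we have $c\le-\rho|\xi|$, so the ball constraint is inactive for $x$ near $S$. Uniqueness of the maximizer gives its continuity. By Danskin's theorem, $\sigma$ is $C^1$ and its derivatives are those of $c$ with $z$ held fixed. In particular,

$$\nabla_\xi\sigma=w-A|w|^2\xi/|\xi| .$$

By (i), homogeneity, and compactness, $A|w|\le3/4$ near $S$. Hence $|w|\le4|\nabla_\xi\sigma|$. By concavity, $z=x\in S$ is the maximizer exactly when $\xi\in N_S(x)$. In that case $c(x(t),\xi(t),x)=-t\langle\xi,u\rangle+O(t^2)$, which gives the last assertion. $\square$

## 4. Curvature as an obstruction to sharpness

We first convert a convex defining function into a supersolution.

**LEMMA 4.1. (Supersolutions with a small drift.)** *Let $f$ be a convex defining function for $S$, and let $Z\subset S$ be compact. Suppose that either $q=1$, or $q>1$ and $f$ has an order $p$ with $q(1-1/p)<1$. Then there are constants $c_0,C_2>0$ and a function $m(s)=o(s^q)$, $s\downarrow0$, with the following property. For each $\varepsilon\in(0,1)$ there are a smooth function $\Psi>0$ and a smooth field $V(x,\xi)\in T_xM$, defined near*

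$$\mathcal K_\varepsilon:=\{(x,\xi)\mid x\in Z,\ \varepsilon\le|\xi|\le1\},$$

*such that on $\mathcal K_\varepsilon$:*

(a) $L_u\Psi+\langle\nabla_\xi\Psi,V\rangle\le\varepsilon\Psi$ *for all unit vectors $u$;*

(b) $|V|^2\le C_2|\xi|\Psi$;

(c) $\Psi\ge c_0$ *if $|\xi|=1$, and $\Psi\le m(|\xi|)+\varepsilon$ if $\xi\in N_S(x)$.*

*Proof.* Take $W$ and $\rho$ small. Scale $f$ so that it is $\frac12$-Lipschitz on the balls under consideration. For $x\in Z$ and $|\xi|=1$, testing with $w=\xi/(4A)$ gives

$$f^c(x,\xi)\ge c_0:=\frac1{16A}.$$

Let $(x,\xi)\in\mathcal N(Z)$. On the ball of radius $2\rho$ about $x$, the function $c(x,\xi,\cdot)$ is uniformly Lipschitz, and it is nonpositive at points of $S$. Hence

$$f^c(x,s\xi)\le m(s):=\max\{Cs\,d_S(z)-f(z)\mid d_Z(z)\le\rho\}.$$

Since $f>0$ off $S$, compactness gives $m(s)=o(s)$. If $q>1$, we may increase $p$ slightly and assume $p>1$. The bound $f\ge\alpha d_S^p$ then gives $m(s)=O(s^{p/(p-1)})=o(s^q)$.

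Fix $\varepsilon$. Take $f_j$ from Proposition 2.2, and define $\Phi_j$ as $f^c$ was defined, with $f_j$ in place of $f$. For large $j$, the functions $c-f_j$ are strongly concave in $z$, uniformly near $\mathcal K_\varepsilon$. Thus $\Phi_j\to f^c$ and the maximizing vectors $w_j$ converge to $w$, uniformly on $\mathcal K_\varepsilon$. By Lemma 3.4(i) the maximizers are interior, and eventually $A|w_j|\le2/3$. The implicit function theorem shows that $w_j$ and $\Phi_j$ are smooth near $\mathcal K_\varepsilon$.

Fix a test curve with $|u|=1$, and let $z'$ be the velocity of the maximizer along it. Then $L_u\Phi_j$ is the Hessian of

$$(t,z)\mapsto c(x(t),\xi(t),z)-f_j(z)$$

in the direction $(1,z')$. Lemma 3.3 gives, for large $j$,

$$L_u\Phi_j\le C_1|\xi||w_j|^2-\tfrac A2|\xi||w'|^2+2C_0^2\varepsilon_j(1+|w'|^2)\le C_1|\xi||w_j|^2+2C_0^2\varepsilon_j .$$

Since $\nabla_\xi\Phi_j=w_j-A|w_j|^2\xi/|\xi|$, we also have $\langle\nabla_\xi\Phi_j,w_j\rangle\ge|w_j|^2/3$. Put

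$$\Psi:=\Phi_j+\varepsilon/2,\qquad V:=-3C_1|\xi|w_j .$$

For large $j$ we have $f^c+\varepsilon/4\le\Psi\le f^c+\varepsilon$ and $2C_0^2\varepsilon_j\le\varepsilon^2/4$. Since $f^c\ge0$, these give (a) and (c). By Lemma 3.4(i), we may also assume $A|\xi||w_j|^2\le\Psi$. This gives (b) with $C_2:=9C_1^2/A$. $\square$

The next fact is a simple form of the stability of Lyapunov exponents; compare [15].

**LEMMA 4.2. (Persistence of exponential growth.)** *Let $\Theta_t'=R_t\Theta_t$ and $\Theta_0=\mathrm{Id}$, and assume (2.1). Let $e$ be a unit vector with $\lim t^{-1}\log|\Theta_te|>\chi_0$, and let $\eta>0$. Then the following holds for every sufficiently small $\delta>0$, independently of $s,T>0$. If $\zeta$ is absolutely continuous, $\zeta_0=se$, and*

$$|\zeta_t'-R_t\zeta_t|\le\delta e^{-\eta t}|\zeta_t|\quad\text{a.e. on }[0,T],$$

*then $|\zeta_t|\ge\delta se^{\chi_0t}$ on $[0,T]$.*

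*Proof.* Put $y_t:=e^{t\Lambda}\Theta_t^{-1}\zeta_t$. By (2.1), $|y'-\Lambda y|\le C\delta|y|$. Choose $\chi_1$ strictly between $\chi_0$ and the exponent of $e$, and not an eigenvalue of $\Lambda$. Write $y=y_++y_-$ according to the eigenvalues above and below $\chi_1$.

By (2.1), $e_+\ne0$. So for some $a>0$ the form $Q(y):=|y_+|^2-a|y_-|^2$ is positive at $e$. We compute

$$\tfrac{d}{dt}Q(y)-2\chi_1Q(y)=2\langle(\Lambda-\chi_1)y_+,y_+\rangle+2a\langle(\chi_1-\Lambda)y_-,y_-\rangle+O(\delta|y|^2).$$

The right side is nonnegative for small $\delta$. Therefore $|y_t|^2\ge Q(y_t)\ge s^2Q(e)e^{2\chi_1t}$. One more application of (2.1) proves the claim. $\square$

**THEOREM 4.3. (Lower bound on the order.)** *If $S$ has a convex defining function, then $I(S)\le1$. If $S$ admits order $p$, then $I(S)\le1-1/p$.*

*Proof.* It suffices to prove $q\chi\le h$ for every balanced pair and every $q$ allowed in Lemma 4.1. Suppose that a pair $(\mu,b)$ has $q\chi>h$. Let $Z$ be the projection of $\operatorname{supp}\mu$ to $S$.

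*Step 1: A stationary process.* Let $O(M)$ be the bundle of orthonormal frames $U:\mathbb R^n\to T_xM$, with standard horizontal fields $H_v$. Put $R(U,v):=U^{-1}R_{Uv}U$. Regard functions on $TM$ as functions of $(U,\zeta)$ through $\xi=U\zeta$. Then

$$X_{Uv}=H_v,\qquad L_{Uv}=H_v^2+\langle R(U,v)\zeta,\nabla_\zeta\rangle .$$

On $P:=O(M)\times\mathbb S^{n-1}$, with points $(U,e)$, define

$$\mathbb L_{v,b}:=H_v^2+2bH_v+\langle R(U,v)e,\nabla_e\rangle,$$

where $\nabla_e$ is the spherical gradient.

Sample $(x,\xi,u)$ from $\mu$, and then sample $U$ uniformly among the frames at $x$. Let $\nu$ be the law of $(U,U^{-1}\xi,U^{-1}u,b)$. Both $\nu$ and the family $\mathbb L$ are invariant under changes of frame. Hence $\int\mathbb L_{v,b}\varphi\,d\nu$ is unchanged when $\varphi$ is averaged over $O(n)$. The average is a function on $T^1M$, so the integral vanishes by (3.2).

Proposition 2.4 now gives a stationary process $z_t=(U_t,e_t)$. Its base point $x_t$ satisfies $(x_t,U_te_t)\in\mathcal N(Z)$. Define

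$$R_t:=\int R(U_t,v)\,d\nu_{z_t},\qquad h_t:=\int b^2\,d\nu_{z_t},$$

and let $\Theta_t$ be as in Proposition 2.5.

On functions of $e$ alone, $\mathbb L$ has first order, so the associated martingales have zero quadratic variation. It follows that $e_t'=R_te_t-\langle R_te_t,e_t\rangle e_t$, and hence

$$\log|\Theta_te_0|=\int_0^t\langle R_se_s,e_s\rangle\,ds .$$

By Birkhoff's theorem, $t^{-1}\log|\Theta_te_0|$ and $t^{-1}\int_0^th_s\,ds$ converge almost surely. Their limits have expectations $\chi$ and $h$. Since $q\chi>h$, there are constants $\chi_0,\bar h$ with $q\chi_0>\bar h>0$ such that, with positive probability, the first limit exceeds $\chi_0$ and the second is less than $\bar h$. Choose $\theta\in(0,1)$ and $\eta>0$ with

$$\frac{\bar h}{1-\theta}+3\eta\le q\chi_0 . \tag{4.1}$$

By Proposition 2.5 and countable subadditivity, there are a constant $\delta\in(0,1)$ and a set $\Omega_1$ of paths with outer probability $\varpi>0$ having two properties. On $\Omega_1$, the conclusion of Lemma 4.2 holds for $e_0,\chi_0,\eta,\delta$, and

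$$\int_0^th_s\,ds\le\bar ht+1/\delta\quad\text{for all }t\ge0. \tag{4.2}$$

*Step 2: A supermartingale.* Take a small $s>0$ and put $\varepsilon:=s^{q+1}$. We may assume $\varepsilon<\min\{\eta,\delta s/2\}$. Let $\Psi,V$ be given by Lemma 4.1, written in frames. Solve pathwise

$$\zeta_t'=R_t\zeta_t+V(U_t,\zeta_t),\qquad\zeta_0=se_0,$$

until the first time $\tau$ at which $|\zeta_t|\in\{\varepsilon,1\}$. The solution is adapted and absolutely continuous.

Put $\Psi_t:=\Psi(U_t,\zeta_t)$ and $y:=H_v\Psi/\Psi$. By Itô's formula and Lemma 4.1(a), the drift of $\Psi_t^\theta$ is at most

$$\theta\Psi_t^\theta\int\big(\varepsilon+2by-(1-\theta)y^2\big)\,d\nu_{z_t}\le\theta\Psi_t^\theta\Big(\varepsilon+\frac{h_t}{1-\theta}\Big).$$

Consequently the process

$$\Psi_t^\theta\exp\Big(-\theta\varepsilon t-\frac\theta{1-\theta}\int_0^th_r\,dr\Big),$$

stopped at $\tau$, is a nonnegative supermartingale. By Lemma 4.1(c), its initial value is at most $(m(s)+\varepsilon)^\theta$. It exceeds $2/\varpi$ times this bound with probability at most $\varpi/2$, so some path in $\Omega_1$ never does. Along that path, (4.1) and (4.2) give

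$$\Psi_t\le C\,(m(s)+\varepsilon)\,e^{(q\chi_0-2\eta)t}\quad\text{for }t\le\tau, \tag{4.3}$$

where $C$ does not depend on $s$ or on the path.

*Step 3: The contradiction.* Along this path, suppose that $|\zeta_t|\ge\frac12\delta se^{\chi_0t}$ on an interval $[0,T]$ with $T\le\tau$. Then (4.3) yields

$$\Psi_t/|\zeta_t|^q\le o(1)\,e^{-2\eta t}\quad\text{on }[0,T], \tag{4.4}$$

where $o(1)\to0$ as $s\downarrow0$, independently of $T$. Since $|\zeta_t|\le1$ and $q\ge1$, Lemma 4.1(b) gives, for small $s$,

$$|V|^2/|\zeta_t|^2\le C_2\Psi_t/|\zeta_t|^q\le\delta^2e^{-2\eta t}.$$

Lemma 4.2 then improves the assumed bound to $|\zeta_t|\ge\delta se^{\chi_0t}$. By continuity, this bound and (4.4) hold up to time $\tau$.

Since $\chi_0>0$ and $\delta s>\varepsilon$, we conclude that $\tau<\infty$ and $|\zeta_\tau|=1$. Now (4.4) gives $\Psi_\tau=o(1)$, whereas Lemma 4.1(c) gives $\Psi_\tau\ge c_0$. This is impossible for small $s$. $\square$

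## 5. Convex functions of prescribed order

For the converse we conjugate in the opposite direction.

**THEOREM 5.1. (Convex functions from strict supersolutions.)** *Let $S$ be compact, $1<p<\infty$, and $q=p/(p-1)$. Suppose that some $G\in\mathcal H_q$ satisfies $L_uG<0$ on $\mathcal A(S)$. Extend $G$ and $\sigma$ by zero at $\xi=0$. Then*

$$f(x):=\max_{\xi\in T_xM}\big[-\sigma(x,\xi)-G(x,\xi)\big] \tag{5.1}$$

*is convex near $S$, and there it satisfies $\alpha d_S^p\le f\le\beta d_S^p$ for some $\alpha,\beta>0$.*

*Proof.* Let $d:=d_S(x)$ be small. Near $S$, the function $G$ is comparable to $|\xi|^q$, and $-\sigma\le2d|\xi|$ by Lemma 3.4(ii). Hence $f$ is continuous, $0\le f\le\beta d^p$, and every maximizer in (5.1) satisfies $|\xi|^{q-1}\le Cd$.

Suppose $d>0$. Let $z$ be a nearest point of $S$, and put $\xi_0:=-w(x,z)/d$. At $z$, the differential of $c(x,\xi_0,\cdot)$ equals $-(1+2Ad)$ times that of $d(x,\cdot)$. It is therefore nonpositive on directions pointing into $S$. By concavity, $z$ maximizes $c(x,\xi_0,\cdot)$ on $S$ within the ball, so

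$$\sigma(x,\xi_0)=-d-Ad^2 .$$

Testing (5.1) with positive multiples of $\xi_0$ gives $f(x)\ge\alpha d^p$.

To prove convexity, fix $x\notin S$ near $S$ and a maximizer $\xi$ in (5.1). It is nonzero, because $f(x)>0$. Let $z_0=\exp_xw$ be the maximizer defining $\sigma(x,\xi)$. The first-order condition $\nabla_\xi\sigma=-\nabla_\xi G$ and Lemma 3.4(ii) give

$$|w|\le C|\xi|^{q-1}\le C'd . \tag{5.2}$$

Among unit vectors, the continuous map $w$ vanishes only on $\mathcal N(S)$. Thus $(x,\xi/|\xi|)$ approaches $\mathcal N(S)$ uniformly as $d\to0$. It follows that, for some fixed $a>0$ and all small $d$,

$$L_uG(x,\xi)\le-a|\xi|^q\quad\text{for all unit }u .$$

By (5.2), we also have $C_1|\xi||w|^2\le C|\xi|^{2q-1}<a|\xi|^q$ when $d$ is small.

Fix a unit vector $u$ and its test curve, and put

$$k(t,z):=c(x(t),\xi(t),z)+G(x(t),\xi(t)).$$

By (3.4), the Hessian of $k$ on $\mathbb R\times M$ at $(0,z_0)$, in a direction $(\tau,z')$, is at most

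$$\tau^2\big(C_1|\xi||w|^2-a|\xi|^q\big)-\tfrac A2|\xi||w'|^2 .$$

This is negative for every nonzero direction, so $k$ is concave near $(0,z_0)$. For small $t$, the maximizer defining $\sigma(x(t),\xi(t))$ stays near $z_0$. Partial maximization over the locally convex set $S$ preserves concavity. Hence $t\mapsto(\sigma+G)(x(t),\xi(t))$ is concave near $0$.

The negative of this function is a convex minorant of $f(x(t))$ with equality at $t=0$. At points of $S$, the zero function is such a minorant. So the restriction of $f$ to any geodesic near $S$ is continuous and has a local affine support at every point. It is therefore convex. $\square$

**THEOREM 5.2. (The optimal order of weak sharp minima.)** *Let $S$ be compact, and suppose that some neighborhood of $S$ carries a strongly convex function. Then formula (1.2) holds. Moreover, for every finite $p>p(S)$, there is a convex function $f$ near $S$ with $\alpha d_S^p\le f\le\beta d_S^p$ for some $\alpha,\beta>0$.*

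*Proof.* Theorem 4.3 gives the lower bound on $p(S)$, including the case $I(S)\ge1$. Suppose now that $I(S)<1-1/p=1/q$. Apply Lemma 3.2 with $Z=S$ and $\lambda=0$.

A pair as in alternative (b) would satisfy $h\le q\chi\le qI(S)h$, and hence $b=0$. Testing (3.2) with the strongly convex function $\vartheta$ would then give $\int\operatorname{Hess}\vartheta(u,u)\,d\mu=0$, which is impossible. Thus alternative (a) holds, and Theorem 5.1 applies. $\square$

**REMARK 5.3. (Global functions.)** Suppose that $S$ is the zero set of a continuous convex function $f_0\ge0$ with compact sublevel sets. Choose $\delta>0$ such that $f$ is defined on $\{f_0\le3\delta\}$, and choose $C$ with $f<C\delta$ there. Take $\max\{f,C(f_0-\delta)\}$ on this set and $C(f_0-\delta)$ outside it. The resulting function is convex on the whole domain of $f_0$, vanishes exactly on $S$, and equals $f$ near $S$.

## 6. Examples and applications

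Lower bounds for the index come from geodesics in $\partial S$.

**PROPOSITION 6.1. (A Sturm comparison.)** *Let $\gamma:(0,\ell)\to\partial S$ be a unit-speed geodesic, and let $k$ be continuous on $(0,\ell)$. Let $Q$ be a parallel symmetric bilinear form along $\gamma$ that is positive on some normal vector to $S$. Suppose that*

$$Q(R_{\gamma'}\xi,\xi)\ge k\,Q(\xi,\xi)\quad\text{whenever }\xi\in N_S(\gamma(t))\text{ and }Q(\xi,\xi)>0 .$$

*Then $\int k\psi^2\le I(S)\int\psi'^2$ for every nonzero $\psi\in C_c^\infty(0,\ell)$.*

*Proof.* We may assume $I(S)<\infty$. Take $q>0$ with $qI(S)\le1$, a compact interval $J\subset(0,\ell)$, and $\lambda>0$. Lemma 3.2 provides $G\in\mathcal H_q$ with $L_uG<\lambda G$ on $\mathcal A(\gamma(J))$. Let $\psi_1$ be the positive first Dirichlet eigenfunction on $J$, so that $\psi_1''+qk\psi_1=\lambda_1\psi_1$.

In a parallel frame, the normal cone is a fixed cone $N$ by Proposition 2.3. Put

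$$Y(t,\xi):=\psi_1(t)\max\{Q(\xi,\xi),0\}^{q/2}.$$

After scaling $G$, we have $G\ge Y$ on $J\times N$, with equality at some $(t_0,\xi_0)$ where $|\xi_0|=1$. There $Y>0$, so $t_0$ is interior to $J$.

At this point $\partial_t^2(G-Y)\ge0$. Since $\exp(sR_{\gamma'})\xi_0\in N$ for $s\ge0$, we also have $\langle R_{\gamma'}\xi_0,\nabla_\xi(G-Y)\rangle\ge0$. Adding these inequalities gives

$$\lambda G>L_{\gamma'}G\ge(\psi_1''/\psi_1+qk)Y=\lambda_1G .$$

As $\lambda>0$ is arbitrary, $\lambda_1\le0$. This means $q\int k\psi^2\le\int\psi'^2$ for $\psi$ supported in $J$, and the claim follows. $\square$

**COROLLARY 6.2. (A Bonnet–Myers theorem for solution sets.)** *Suppose that $S$ admits order $p$. Let $\gamma\subset\partial S$ be a geodesic of length $\ell$ along which all planes containing $\gamma'$ have curvature at least $\kappa>0$. Then*

$$\ell\le\frac{\pi}{\sqrt\kappa}\sqrt{1-\frac1p}.$$

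*Proof.* Normal vectors at interior points of $\gamma$ are orthogonal to $\gamma'$. Apply Proposition 6.1 with $Q$ equal to the metric and $k=\kappa$. This gives $\kappa\ell^2/\pi^2\le I(S)$. Now use Theorem 4.3. $\square$

On the unit sphere, quadratic growth therefore excludes boundary segments longer than $\pi/\sqrt2$. Linear growth excludes all boundary segments. For instance, the great-circle arc in [12, Example 6.1] is not a set of weak sharp minima of any convex function that is finite near it.

**COROLLARY 6.3. (Characterization of nonpositive curvature.)** *The following assertions are equivalent:*

(i) *$M$ has nonpositive sectional curvature;*

(ii) *every nonempty compact locally convex set $S\ne M$ admits order one;*

(iii) *$p(S)=1$ for every such set.*

*Proof.* Under (i), the distance is jointly convex on small balls. The argument of [12, Lemma 5.2] then shows that $d_S$ is convex near $S$, which gives (ii). Clearly (ii) implies (iii).

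Suppose (i) fails. Then $R_u$ has largest eigenvalue $\kappa>0$ for some unit vector $u$. Write $\xi=\xi_++\xi_-$, where $\xi_+$ lies in the corresponding eigenspace and $\xi_-$ in its orthogonal complement. Put $Q(\xi,\xi):=|\xi_+|^2-|\xi_-|^2$. Choose $k\in(0,\kappa)$ larger than the other eigenvalues.

The form $Q(R_u\xi,\xi)-kQ(\xi,\xi)$ is positive definite. After extending $Q$ by parallel transport, this remains true along a short geodesic segment $S$ tangent to $u$. The eigenspace is orthogonal to $u$, so its parallel translates consist of normal vectors to $S$. Proposition 6.1 gives $I(S)>0$, and Theorem 4.3 gives $p(S)>1$. $\square$

On surfaces, boundary geodesics determine the index completely.

**THEOREM 6.4. (Explicit formula on surfaces.)** *Let $n=2$, let $K$ be the Gauss curvature, and let $S$ satisfy the hypotheses of Theorem 5.2. Then*

$$I(S)=\max\Big\{0,\ \sup_{\gamma,\psi}\frac{\int K(\gamma(t))\,\psi(t)^2\,dt}{\int\psi'(t)^2\,dt}\Big\}, \tag{6.1}$$

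*where $\gamma:(0,\ell)\to\partial S$ ranges over unit-speed geodesics and $0\ne\psi\in C_c^\infty(0,\ell)$.*

*Proof.* Denote the right side by $I_0$. Proposition 6.1 gives $I(S)\ge I_0$.

For the reverse inequality, we first show that $u\perp\xi$ almost everywhere for every balanced pair. Mollify the $C^1$ function $\sigma|_{T^1M}$ near $\mathcal N(S)$ at scale $1/j$. We obtain $\sigma_j\to\sigma$ in $C^1$, with $\sigma_j-\sigma=O(1/j)$ and second derivatives of size $o(j)$. By Lemma 3.4(ii),

$$X_u(\sigma_j^2)\to0,\qquad L_u(\sigma_j^2)\to2\langle\xi,u\rangle^2$$

uniformly on $\mathcal A(S)$. Thus (3.2) gives $\int\langle\xi,u\rangle^2d\mu=0$.

The curves $(\exp_xtu,P_t\xi)$ with unit $u\perp\xi$ form a one-dimensional foliation of $T^1M$. For $G=|\xi|^qg$ and such $u$, we have

$$L_uG=g''+qKg$$

on $T^1M$, where derivatives are taken along the leaves.

Fix $q>0$ with $qI_0<1$. Each point $a\in\mathcal N(S)$ lies on a maximal leaf arc contained in $\mathcal N(S)$, possibly a single point. The strongly convex function bounds the length of geodesics in $S$, so this arc is compact and is not a closed leaf. On it, the form $\int(\psi'^2-qK\psi^2)$ is at least $(1-qI_0)\int\psi'^2$. Hence the first Dirichlet eigenfunction $\psi$ of a slightly longer arc satisfies $\psi>0$ and $\psi''+qK\psi<0$ in its interior.

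By maximality, there is an intermediate arc whose two endpoints lie outside $\mathcal N(S)$. Take a thin foliation box around it, with coordinates $(t,y)$ and with both ends disjoint from $\mathcal N(S)$. Multiply $\psi(t)$ by a nonnegative bump function of $y$, and cut off near the ends. This gives a smooth function $g_a\ge0$ with $g_a(a)>0$ and $g_a''+qKg_a\le0$ on $\mathcal N(S)$.

A finite sum $g$ of these functions is positive on $\mathcal N(S)$. Modify it away from $\mathcal N(S)$ so that it is positive everywhere. Then (3.3) gives $q\chi\le h$ for every balanced pair. Hence $I(S)\le I_0$. $\square$

**THEOREM 6.5. (Sharp exponents in geodesic balls.)** *Let $\kappa>0$ and $0<r<\pi/(2\sqrt\kappa)$, and put*

$$p_0:=\frac{\pi^2}{\pi^2-4\kappa r^2}.$$

(i) *Let $B$ be a closed ball of radius $r$ in a complete manifold. Suppose that $B$ misses the cut locus of its center and has sectional curvature at most $\kappa$. Then $p(S)\le p_0$ for every nonempty compact locally convex $S\subset B$.*

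(ii) *Let $B$ be a closed ball of radius $r$ in the sphere of curvature $\kappa$ and dimension $n\ge2$. Then equality holds in (i) for a diameter of $B$. Furthermore, a continuous convex function $F$ on $B\times B$ with*

$$\alpha\, d(x_1,x_2)^p\le F(x_1,x_2)\le\beta\, d(x_1,x_2)^p,\qquad\alpha,\beta>0, \tag{6.2}$$

*exists for every $p>p_0$ and for no $p\in[1,p_0)$.*

*Proof.* Let $p>p_0$ and $q=p/(p-1)$. Choose $\omega$ with $\sqrt{q\kappa}<\omega<\pi/(2r)$, and let $o$ be the center of $B$. We use a cosine weight, a device familiar from [7, 14]. Put $\phi:=\cos(\omega\, d(o,\cdot))$. Hessian comparison and the inequality $\sqrt\kappa\cot(\sqrt\kappa\,t)\ge\omega\cot(\omega t)$, $0<t\le r$, give $\operatorname{Hess}\phi\le-\omega^2\phi$ on $B$. Thus $G:=\phi|\xi|^q$ satisfies

$$L_uG\le(q\kappa-\omega^2)G<0$$

over $B$. Theorem 5.1 proves (i). Corollary 6.2 gives equality for a spherical diameter, which also shows that the corollary is sharp.

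For (6.2), let $S$ be the diagonal of $B\times B$, viewed as a subset of $M\times M$. Near $S$ put

$$G:=\phi(x_1)\,e^{-Nd(x_1,x_2)^2}|\xi|^q .$$

Over $S$, for a unit vector $u=(u_1,u_2)$, we have

$$L_uG/G\le-\omega^2|u_1|^2-2N|u_1-u_2|^2+q\kappa\big(|u_1|+|u_1-u_2|\big)^2 .$$

This is negative for large $N$. Theorem 5.1 gives a convex function near $S$ comparable to $d_S^p$. On $B\times B$, the distance $d_S$ is comparable to $d(x_1,x_2)$. By Kendall [10], there is a continuous nonnegative convex function on $B\times B$ that vanishes exactly on the diagonal. Remark 5.3 now produces $F$.

Conversely, suppose $F$ satisfies (6.2). Let $\iota$ be the reflection in a great hypersphere $\Sigma$ through $o$. On the open ball, $x\mapsto F(x,\iota x)$ is a convex defining function of order $p$ for $\Sigma\cap\operatorname{int}B$. This set has empty interior and contains geodesics of every length below $2r$. Corollary 6.2 gives $4\kappa r^2/\pi^2\le1-1/p$, that is, $p\ge p_0$. $\square$

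**EXAMPLE 6.6. (The strongly convex function cannot be omitted.)** Equip $(\mathbb R/\mathbb Z)\times(-1,1)$ with the metric $(1-y^4)^2dx^2+dy^2$, and let $S=\{y=0\}$. The curvature vanishes on $S$, so $I(S)=0$. By Clairaut's relation, a geodesic crossing $S$ at a small angle stays near $S$ for all time. A convex function defined near $S$ is bounded along such a geodesic and hence constant on it. Thus $S$ has no convex defining function.

## 7. Concluding remarks

The results of [12] test whether a given convex cost has weak sharp minima. Theorem 4.3 shows that the solution set alone can rule this out for all finite convex costs. For compact sets near which there is a strongly convex function, Theorem 5.2 shows that the curvature index is the only obstruction, apart from the critical order. Under the same hypotheses, a one-sided bound of order $p$ for one convex function yields two-sided bounds of every larger order for other convex functions.

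We have not decided when the critical order $p(S)$ is attained. In particular, under the hypotheses of Theorem 5.2, the condition $I(S)=0$ is necessary for order one and sufficient for every order above one, but we do not claim that it suffices for order one. Likewise, the existence of a convex defining function remains undecided when $I(S)=1$.
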